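# A superpolynomial lower bound for learning continuous-time recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time recurrent networks with activation tanh can be learned from polynomially many samples when the data are output derivatives at time zero. We show that no polynomial bound holds when the data are signs of the output at a fixed positive time, even for bounded weights and constant scalar inputs. The Vapnik–Chervonenkis dimension of this problem is finite, but for networks of dimension $n$ it is at least $2^{n^\alpha}$, where $\alpha>0$ is an absolute constant. In fact, every Boolean function of $m$ variables is computed in unit time by a network with polynomially many neurons and arbitrarily small gain. The proof makes a network generate Jacobi theta functions exactly, and uses them to reach very large solutions of Pell equations.

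*Keywords:* Recurrent neural networks; Neural differential equations; System identification; Vapnik–Chervonenkis dimension

## 1. Introduction

We study systems of the form

$$\dot x=\sigma(Ax+Bu),\qquad y=Cx,\qquad x(0)=\xi,\tag{1}$$

where $x(t)\in\mathbb R^n$, the output $y(t)$ is scalar, and $\sigma=\tanh$ acts on each coordinate. We call (1) an *initialized net* of dimension $n$, and write $y(t,\xi,u)$ for its output. Throughout, $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix.

Sontag [17] asked how many random experiments are needed before a net fitted to the data can be trusted on new inputs. He obtained a bound of order $n^6+n^3\log k$ when each experiment records the first $k$ derivatives of the output at $t=0$. These derivatives stand in for the behavior on a time interval. They are polynomial expressions in only $n$ sigmoids, so the estimates of Karpinski and Macintyre [7] apply to them.

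It is natural to expect a polynomial bound for actual output values too. Kuusela, Ocone and Sontag [10] proved one for the sign of $y(1)$, for *linear* systems with band-limited inputs. For feedforward tanh nets, and for discrete-time recurrent ones, the Vapnik–Chervonenkis (VC) dimension is polynomial in the number of weights and time steps, however large the weights are [7, 9]. For nonlinear continuous-time models, later work either returns to derivatives [6] or gives bounds that depend on the scale at which the output is measured [3, 5, 15].

We show that the expected bound is false. We know of no earlier superpolynomial lower bound for tanh nets with bounded weights and horizon.

### 1.1. The learning problem

Fix $R,T>0$. Consider the $n$-dimensional initialized nets with one input for which all entries of $A,B,C,\xi$ lie in $[-R,R]$. Each of them classifies a *constant* input $u\in[-1,1]$ according to whether $y(T,\xi,u)>0$. Let $\mathcal C_n(R,T)$ be the resulting set of classifiers.

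A set of inputs is *shattered* if these classifiers induce all of its dichotomies. The VC dimension $\operatorname{vc}(\mathcal C_n(R,T))$ is the supremum of the sizes of shattered sets. The class has only $n^2+3n$ parameters, and the bounds on weights and time prevent a net from acquiring capacity simply by running faster or longer.

**Theorem 1.** *There is an absolute constant $c$, and for each $m\ge2$ a set $U_m\subset[-1,1]$ of $2^m$ points, with the following property. Let $U$ be either $U_m$ (one input channel) or $\{0,1\}^m$ ($m$ input channels), and let $0<\varepsilon\le 1/2$. For every $f:U\to\{-1,1\}$ there is an initialized net with*

$$n\le\bigl(m+\log_2(1/\varepsilon)\bigr)^c,\qquad \|A\|,\|B\|,\|C\|\le\varepsilon,\qquad \|\xi\|\le c/\varepsilon,$$

*such that $f(u)\,y(1,\xi,u)>0$ for each constant input $u\in U$.*

**Corollary 2.** *There is an absolute constant $\alpha>0$ such that, for all $R,T>0$ and all $n\ge n_0(R,T)$,*

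$$2^{n^\alpha}\le\operatorname{vc}(\mathcal C_n(R,T))<\infty .$$

To interpret this, suppose that inputs are uniform on $U_m$, and that the unknown plant is the net associated to a uniformly random $f$. After $2^{m-1}$ noise-free sign observations, at least half of the labels remain independent of everything observed. Every learning procedure therefore has expected error at least $1/4$, although the dimension of the plant is polynomial in $m$.

The idea of the proof is as follows. The Fourier coefficients of a suitable product of two theta functions are sums over the solutions of equations $X^2-DY^2=N$. For $D$ and $N$ of exponential size, the least solution can be doubly exponential. A phase $\varphi$ in the initial state then appears in the coefficient as $e^{i\varphi X^2}$, and one choice of $\varphi$ prescribes the signs of exponentially many coefficients. The input selects which coefficient is computed.

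These coefficients are so small that the usual approximation theorems for nets [4] do not suffice. We need to generate the theta functions exactly, with bounded weights and few neurons.

Several ingredients are classical. Large least solutions of Pell equations are discussed in [11]. Lipshitz and Rubel [13] showed that coefficientwise products of differentially algebraic series need not be differentially algebraic, and our Fourier coefficients are products of this kind. Shattering by sinusoids appears in [16], and multiplication by finite differences of sigmoids is used for lower bounds in [8].

## 2. Proof of theorem

Notation introduced within a proof is local to it.

### 2.1. Pell equations

Fix $m\ge 2$. For $a=0,\dots,2^m-1$ let

$$E=2^{m+3},\quad e_a=E+2a+1,\quad N_a=e_a^2-8,\quad r=2m+8,\quad D=2\cdot4^r,$$

and define, for $|z|<1$,

$$\Phi_a(z)=\sum_{(X,Y)\in\mathbb Z^2:\;X^2-DY^2=N_a}z^{X^2}.$$

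**Lemma 3.** *For any signs $f_a\in\{-1,1\}$ there is $\varphi\in\mathbb R$ such that $f_a\operatorname{Re}\Phi_a(\varrho e^{i\varphi})>0$ for all $a$ and all $0<\varrho\le1/8$.*

**Proof.** We first show that each equation has a solution. Write $(3+2\sqrt2)^{2^{j-1}}=g_j+h_j\sqrt2$ for $j\ge1$. This number has norm 1. By induction, $g_j$ is odd and $h_j$ is an odd multiple of $2^j$.

Suppose that $X$ is odd and $Z$ is an odd multiple of $2^j$. Multiplying $X+Z\sqrt2$ by this unit preserves its norm and keeps its first coordinate odd. The new second coordinate, $Xh_j+Zg_j$, is divisible by $2^{j+1}$. Starting from $e_a+2\sqrt2$, which has norm $N_a$, we thus reach a number whose second coordinate is divisible by $2^r$. This gives a solution.

Let $(X_a,Y_a)$ be the solution with least $X_a>0$ and with $Y_a\ge0$. For $a\ne b$,

$$N_aN_b=(e_ae_b-8)^2-8(e_a-e_b)^2,$$

and $0<8(e_a-e_b)^2<E^2/2<2(e_ae_b-8)-1$. So $N_aN_b$ lies strictly between consecutive squares. It follows that $(X_a,Y_a)$ and $(X_b,Y_b)$ are not proportional.

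Put $\Lambda_a=X_a+Y_a\sqrt D\in[X_a,2X_a)$, and suppose that $\Lambda_a\le\Lambda_b$. Since $0<N_a,N_b<2E^2$,

$$2\sqrt D\le2\sqrt D\,|X_aY_b-X_bY_a|=\Bigl|N_a\frac{\Lambda_b}{\Lambda_a}-N_b\frac{\Lambda_a}{\Lambda_b}\Bigr|<2E^2\frac{\Lambda_b}{\Lambda_a}.$$

As $\sqrt D>4E^2$, we get $\Lambda_b>4\Lambda_a$, and hence $X_b^2>4X_a^2$.

The set $\{\varphi:f_a\cos(\varphi X_a^2)\ge1/2\}$ consists of closed intervals of length $2\pi/(3X_a^2)$, repeated with period $2\pi/X_a^2$. If $X_b^2>4X_a^2$, each such interval contains one of the intervals for $b$. Choosing nested intervals in order of increasing $X_a$, we find a $\varphi$ in all the sets.

For this $\varphi$, the terms with $|X|=X_a$ contribute at least $\varrho^{X_a^2}$ to $f_a\operatorname{Re}\Phi_a$. Each larger exponent occurs at most four times, so the other terms total at most $4\varrho^{X_a^2}\varrho/(1-\varrho)<\varrho^{X_a^2}$ in absolute value. $\square$

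### 2.2. Exact generation of trajectories

Until the last step of the proof we use *biased nets*

$$\dot x=\sigma(Ax+Bu+\beta),\qquad x(0)=0.$$

Define weights $w_0=w_1=1$ and $w_j=4\cdot3^jw_{j-1}$ for $j\ge2$. For a real polynomial $P=\sum_\mu c_\mu\mu$, written in terms of monomials $\mu$, let

$$|P|_*=\sum_\mu|c_\mu|\,w_{\deg\mu}.$$

Let $d_0,Q$ be positive integers and let $N\ge2$. A curve $z:[0,S]\to[-\frac18,\frac18]^N$ is *$(d_0,Q)$-admissible* if:

1. It satisfies $dz_i/ds=p_i(z)$ for polynomials with $\deg p_i\le d_0$ and $|p_i|_*\le Q$.
2. Apart from at most $Q$ coordinates, called *loose*, each coordinate is *tied*. This means that $z_i(s)=r_i(z(s))$ for all $s$, where $\deg r_i\le d_0$, $|r_i|_*\le1/2$, and $Qr_i$ has integer coefficients.

For such a curve, put

$$h(z)=\prod_{i\text{ loose}}(1-16z_i^2)^2$$

and change time by $\dot s=h(z(s))$, $s(0)=0$. The value $s=S$ is reached at a time $T_0\le(4/3)^{2Q}S$.

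**Proposition 4.** *There is $c_0=c_0(d_0,Q)$ with the following property. For each admissible curve there is a biased net without inputs, of dimension at most $N^{c_0}$ and with $\|A\|,\|\beta\|\le c_0$, such that every $z_i(s(t))$ is an affine function of $x(t)$ on $[0,T_0]$.*

**Proof.** Here "bounded" means bounded in terms of $d_0$ and $Q$. We view polynomials in $z$ as functions of $t$ along the curve. Let $d=d_0+4Q$. If $\deg L\le d$, then

$$\dot L=h\sum_ip_i\,\frac{\partial L}{\partial z_i}\tag{2}$$

is a polynomial of degree less than $2d$.

*The neurons.* Define the *slack* of a polynomial by $\operatorname{sl}(L)=L(0)-|L-L(0)|_*$, where $L(0)$ denotes its constant term. Note that $\operatorname{sl}(L+P)\ge\operatorname{sl}(L)-|P|_*$.

Let $M=4^d+Q+8$ and $\delta=1/(16M)$. Let $K$ be a multiple of $96M$ that is sufficiently large in terms of $d_0,Q$. We use three classes of integer polynomials of degree at most $d$ with positive constant term:

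| class | nonconstant terms | constant term | slack |
|---|---|---|---|
| $\mathcal F_1$ | at most $M$ | at most $K$ | at least $0$ |
| $\mathcal F_2$ | at most $2M-8$ | at most $5K$ | at least $\delta K$ |
| $\mathcal F_3$ | at most $M-2$ | at most $18K$ | at least $\delta K/3$ |

Along the curve, all these polynomials take values in $[7/8,21K]$. Let $\mathcal P$ be the set of products of at most $d+1$ factors, each belonging to one of the classes or having the form $1\pm4z_i$ with $i$ loose. Consider all functions

$$\zeta=\frac12\ln\frac{P_1P_2}{P_3P_4},\qquad P_1,\dots,P_4\in\mathcal P.\tag{3}$$

They are bounded, and there are at most $N^{O(1)}$ of them.

Call a function of $t$ *available* if it is a linear combination of the functions $\sigma(\zeta)$, with a bounded sum of absolute values of coefficients. We will prove:

> $(*)$ For $L\in\mathcal F_2\cup\mathcal F_3$ and every monomial $g$ of degree at most $2d$, the function $g/L$ is available. For $L\in\mathcal F_1$, the function $\dot L/L$ is available.

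Assume this for the moment. By (2), $\dot L/L$ is available for all three classes. Taking $L=K\in\mathcal F_2$ shows that polynomials of degree at most $2d$ and bounded norm are available. These include $\dot z_i$ and, for loose $i$, the logarithmic derivative $\pm4hp_i/(1\pm4z_i)$ of $1\pm4z_i$.

Hence the functions (3) satisfy $\dot\zeta_j=\sum_lA_{jl}\sigma(\zeta_l)$ with $\|A\|$ bounded. Put $x_j(t)=\int_0^t\sigma(\zeta_j)$ and $\beta_j=\zeta_j(0)$. Then $\zeta=Ax+\beta$, so $\dot x=\sigma(Ax+\beta)$. Since $\dot z_i$ is available, $z_i$ is affine in $x$. It remains to prove $(*)$.

*A splitting identity.* If $L=a+b$, $\kappa>0$ is a constant, and $a,b,\kappa-b,\kappa+a\in\mathcal P$, then

$$\sigma\Bigl(\frac12\ln\frac{a(\kappa-b)}{b(\kappa+a)}\Bigr)=1-\frac{2b}{L}-\frac{2b}{\kappa}+\frac{2b^2}{\kappa L}.\tag{4}$$

For a family $F_\omega$ indexed by $\omega\in\{0,1\}^j$, write

$$\Delta F=\sum_\omega(-1)^{j-\omega_1-\dots-\omega_j}F_\omega .$$

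Suppose that (4) applies to each member of a family $b=b_\omega$, with $L$ and $\kappa$ fixed and with $j\ge1$ and $\kappa$ bounded. If $\Delta b=0$, then applying $\Delta$ shows that $\Delta(b^2)/L$ is available. We now give such families, always with $a=L-b$.

*The class $\mathcal F_3$.* Write $g=g_1g_2$ with monomials of degree at most $d$. Obtain $L_0$ by reducing the coefficients of $L$ modulo 20 to $\{0,\dots,19\}$. With $K_1=20(M+1)w_d$, take

$$b=K_1+L_0+20(\omega_1g_1+\omega_2g_2),\qquad\kappa=2K_1.$$

Since $|b-K_1|_*<K_1$, both $b$ and $\kappa-b$ lie in $\mathcal F_1$. The polynomials $a$ and $\kappa+a$ are divisible by 20. They have at most $M$ nonconstant terms, slack at least $\delta K/3-2K_1>0$, and constant term at most $18K+2K_1\le20K$. So each is 20 times a member of $\mathcal F_1$, and lies in $\mathcal P$. Finally, $\Delta b=0$ and $\Delta(b^2)=800g$.

*The class $\mathcal F_2$.* Divide the nonconstant terms of $L$ into two groups, and share out its constant term, so as to write $L=L_1+L_2$. We can arrange that each $L_i$ is an integer polynomial with at most $M-4$ nonconstant terms and slack at least $\delta K/2$. With $g=g_1g_2$ as before, take

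$$b=L_1+\omega_1g_1+\omega_2g_2,\qquad\kappa=12K.$$

Both $a$ and $b$ have slack at least $\delta K/2-2w_d\ge\delta K/3$, and $|b|_*\le11K$. Thus $a,b,\kappa-b,\kappa+a\in\mathcal F_3$. Here $\Delta b=0$ and $\Delta(b^2)=2g$.

*The class $\mathcal F_1$.* Multiplying $L$ by a positive integer, we may assume that $K/2<L(0)\le K$. If $\operatorname{sl}(L)\ge K/4$, then $L\in\mathcal F_2$ and we are done. Otherwise $L$ has a nonconstant term $\gamma\mu$ with

$$4\delta K\le|\gamma\mu|_*\le K.$$

In particular, $|\gamma|$ is large when $K$ is. Below, $\pm$ is the sign of $\gamma$.

Suppose first that $\mu=z_i$ is a tied coordinate. Choose a multiple $\tau$ of $Q$ in $[|\gamma|/2,|\gamma|]$. The polynomial $L\mp\tau(z_i-r_i)$ agrees with $L$ along the curve. It has at most $M+Q$ nonconstant terms, constant term at most $2K$, and slack at least $\tau/2\ge\delta K$. It therefore lies in $\mathcal F_2$, and we are done.

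In the remaining cases, choose $d$ factors as follows:

$$\begin{array}{ll}
2\pm z_{i_1},\ 2+z_{i_2},\dots,2+z_{i_j},\ 1,\dots,1&\text{if }\mu=z_{i_1}\cdots z_{i_j},\ j\ge2,\\[2pt]
1\pm4z_i,\ 1,\dots,1&\text{if }\mu=z_i\text{ is loose.}
\end{array}$$

Their product is $\gamma_0\mu+P$, where $\gamma_0$ is $\pm1$ or $\pm4$, respectively. The choice of the weights $w_j$ gives $|P|_*\le|\gamma_0\mu|_*/4$.

Let $d'=d$ in the first case and $d'=d-1$ in the second. Write a given monomial $g$ of degree at most $2d'$ as $g_1\cdots g_{2d'}$, with $g_l\in\{1,z_1,\dots,z_N\}$. To the $l$th of the last $d'$ factors add

$$(\omega_{2l-1}g_{2l-1}+\omega_{2l}g_{2l})/H.$$

For a large integer $H$, depending only on $d$, the new product is $\gamma_0\mu+P_\omega$ with $|P_\omega|_*\le|\gamma_0\mu|_*/2$. Moreover, $H$ times each perturbed factor lies in $\mathcal F_1$.

Choose a multiple $\tau$ of $H^d$ with $|\gamma|/2\le\tau|\gamma_0|\le|\gamma|$, and take

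$$b=\tau(\gamma_0\mu+P_\omega),\qquad\kappa=2K.$$

Then $b\in\mathcal P$, since the constant $\tau/H^{d'}$ lies in $\mathcal F_1$. Also, $b$ has at most $4^d$ terms and $|b|_*\le3K/2$. Subtracting $\tau\gamma_0\mu$ from $L$ increases its slack by $\tau|\gamma_0\mu|_*$, so

$$\operatorname{sl}(a)\ge\tau|\gamma_0\mu|_*/2\ge|\gamma\mu|_*/4\ge\delta K.$$

Consequently $a,\kappa-b,\kappa+a\in\mathcal F_2$.

Applying $\Delta$ factor by factor gives $\Delta b=0$. It also shows that $\Delta(b^2)$ is the positive integer $\tau^2(2/H^2)^{d'}$ times $g$ in the first case, and times $(1\pm4z_i)^2g$ in the second. By (2) and the definition of $h$, in either case $\dot L$ is a bounded linear combination of these polynomials. So $\dot L/L$ is available. $\square$

### 2.3. Theta functions

Let

$$\theta_2(q)=\sum_{X\in\mathbb Z}q^{(X+1/2)^2},\quad\theta_3(q)=\sum_{X\in\mathbb Z}q^{X^2},\quad\theta_4(q)=\theta_3(-q).$$

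We regard these as functions of $\log q$, and put $\partial=q\,d/dq$ and $\Omega=\partial\theta_3/\theta_3$. We use the following classical identities of Jacobi and Halphen (see [2, 18]):

$$\theta_3(q)=\theta_3(q^4)+\theta_2(q^4),\quad\theta_4(q)=\theta_3(q^4)-\theta_2(q^4),\quad\theta_3^4=\theta_2^4+\theta_4^4,\tag{5}$$

$$\partial\log(\theta_2/\theta_3)=\tfrac14\theta_4^4,\qquad\partial\Omega=2\Omega^2+\tfrac18\theta_2^4\theta_4^4.\tag{6}$$

Applied directly at $q^{4^J}$, the equations (6) have coefficients of size $4^J$. The next lemma avoids this by passing through all the intermediate powers.

**Lemma 5.** *There are absolute constants $Q_0\ge8$ and $\rho\in(0,1/8]$ such that the following holds. Let $J\ge1$, $\psi\in\mathbb R$, $\nu\in\{-1,2\}$, and $q(s)=\rho e^{i(\psi+\nu s)}$. On any interval $[0,S]$, the real and imaginary parts of $\theta_3(q(s)^{4^J})$ are affine functions of a $(16,Q_0)$-admissible curve of dimension $O(J)$.*

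**Proof.** Let $\Theta_j$ and $\eta_j$ be the values of $\theta_3$ and $\theta_2/\theta_3$ at $q^{4^j}$. From (5) we get the quartic transformation

$$\Theta_{j-1}=(1+\eta_j)\Theta_j,\qquad8\eta_j(1+\eta_j^2)=\eta_{j-1}^4(1+\eta_j)^4.\tag{7}$$

Let $\lambda\le1/8$ be the reciprocal of an integer, to be chosen below, and put $c_j=\lambda^j$. As coordinates we take the constants $c_1,\dots,c_J$ and the real and imaginary parts of

$$\Theta_0-1,\quad\Omega(q),\quad Y_j=\lambda^{-j}\eta_j,\quad Z_j=\lambda^{-j}(\Theta_j-\Theta_J)\qquad(0\le j\le J).$$

Thus $\eta_j=c_jY_j$ and $\Theta_j=\Theta_0-Z_0+c_jZ_j$. In particular, $\Theta_J=\Theta_0-Z_0$ is affine in the coordinates.

*Ties.* Declare the eight real coordinates of $\Theta_0-1,\Omega,Y_0,Y_1$ to be loose. By (7), the others satisfy

$$c_j=\lambda c_{j-1},\qquad Z_J=0,\qquad Z_{j-1}=\lambda(Z_j+Y_j\Theta_j),$$

$$Y_j=\tfrac18\lambda^2c_{j-2}^3Y_{j-1}^4(1+c_jY_j)^4-\lambda^2c_{j-1}^2Y_j^3\qquad(j\ge2).\tag{8}$$

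The real and imaginary parts of the right-hand sides have degree at most 15 and coefficients in $(\lambda^2/8)\mathbb Z$. Their norms are at most an absolute constant times $\lambda$. Fix $\lambda$ so that these norms are at most $1/2$.

*Differential equations.* Here we treat the $c_j$ as numerical coefficients. Let $R_0=Y_0$ and $R_1=Y_1$, and for $j\ge2$ let $R_j$ be the right-hand side of (8). Then $R_j$ has degree at most 8, and its coefficients have absolute sum $O(\lambda^j)$, because $3j-4\ge j$ for $j\ge2$. By (5) and (6),

$$\partial\Theta_0=\Omega\Theta_0,\quad\partial\Omega=2\Omega^2+\tfrac18\eta_0^4(1-\eta_0^4)\Theta_0^8,\quad\partial Y_j=4^{j-1}R_j(1-\eta_j^4)\Theta_j^4.$$

Moreover,

$$\Gamma_j:=\frac{\partial\eta_j}{1+\eta_j}=4^{j-1}\lambda^jR_j(1-\eta_j)(1+\eta_j^2)\Theta_j^4$$

is a polynomial of degree at most 15, whose coefficients have absolute sum $O((4\lambda^2)^j)$. By (7), $\partial\Theta_j=\Theta_j(\Omega-\Gamma_1-\dots-\Gamma_j)$. Hence

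$$\partial Z_j=Z_j\Bigl(\Omega-\sum_{l=1}^j\Gamma_l\Bigr)+\lambda^{-j}\Theta_J\sum_{l=j+1}^J\Gamma_l.$$

Since $4\lambda<1$ and $d/ds=i\nu\partial$, the resulting real equations have degree at most 16 and norms bounded independently of $j$ and $J$. Take for $Q_0$ a sufficiently large multiple of $8/\lambda^2$.

*Size.* We have $\eta_j=O(\rho^{4^{j-1}})$, $\Theta_j-1=O(\rho^{4^j})$ and $\Omega=O(\rho)$. For a sufficiently small absolute constant $\rho$, all coordinates therefore stay in $[-\frac18,\frac18]$. $\square$

### 2.4. Triangular systems

The rest of the computation involves no feedback. It can be approximated as closely as we wish by a fixed number of neurons with small weights.

**Lemma 6.** *Let $x(t)$, $0\le t\le T_0$, be the state of a biased net without inputs, and let $U$ be a finite set of constant inputs. Consider equations*

$$\dot v_j=P_j(x,u,v_1,\dots,v_{j-1}),$$

*with initial values independent of $u$. Suppose that each $P_j$ is a linear combination of products of at most $d$ affine functions, with $n_1$ products in all. Then, for any $\varepsilon,\varepsilon'>0$, one can append at most $2^dn_1$ neurons so that each $v_j$ is within $\varepsilon'$ of an affine function of the enlarged state, on $[0,T_0]\times U$. The new rows of $A$ and $B$ have absolute sum at most $\varepsilon$, and the new biases lie in $[-1,1]$.*

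**Proof.** Pad each product to $d$ factors with 1's. Choose $\beta_0\in(0,1/2)$ at which the $d$th derivative $\sigma^{(d)}$ is nonzero. With $\Delta$ as above,

$$\lim_{\tau\to0}\frac{\Delta\,\sigma\bigl(\beta_0+\tau(\omega_1\ell_1+\dots+\omega_d\ell_d)\bigr)}{\tau^d\sigma^{(d)}(\beta_0)}=\ell_1\cdots\ell_d,\tag{9}$$

uniformly for $(\ell_1,\dots,\ell_d)$ in bounded sets.

We argue by induction on $j$. Substitute into $P_j$ sufficiently accurate affine approximations to $v_1,\dots,v_{j-1}$. For each product, append $2^d$ neurons whose velocities are the sigmoids in (9). As $\tau\to0$, a linear combination of these velocities tends uniformly to the product, while the new weights tend to 0 and the new biases to $\beta_0$. Integrating and adding $v_j(0)$ gives the required approximation. $\square$

### 2.5. Proof of Theorem 1

*Decoding the input.* Let $a_0,\dots,a_{m-1}$ be the binary digits of $a$. If $U=\{0,1\}^m$, put $u_a=(a_0,\dots,a_{m-1})$. For one input channel, let $p_0,\dots,p_{m-1}$ be the first $m$ primes, and let $U_m$ consist of the points

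$$u_a=\cos\Bigl(2\pi\sum_ja_j/p_j\Bigr).$$

Put $\Pi_j=\prod_{l\ne j}p_l$. The Chebyshev polynomial of degree $\Pi_j$ takes the value $\cos(2\pi a_j\Pi_j/p_j)$ at $u_a$. This is 1 if $a_j=0$, and a fixed different number if $a_j=1$. So $a_j$ is an affine function of this value, and the $u_a$ are distinct.

By a *program* we mean a list of polynomials starting with 1, the coordinates of $u$, and a variable $W$. Each step appends a product or a real linear combination of two earlier entries.

The Chebyshev polynomial above is a composition of those of degrees $p_l$, each computable in $O(p_l)$ steps by the three-term recurrence. Thus all the digits are computable in $m^{O(1)}$ steps. From any entry $V$ we can then compute

$$V^{e_a\pm3}=V^{E+1\pm3}\prod_j\bigl(1+a_j(V^{2^{j+1}}-1)\bigr)$$

in $O(m)$ steps. Since $N_a=(e_a-3)(e_a+3)+1$, there is a program with $\ell=m^{O(1)}$ steps whose last entry $F$ satisfies

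$$F(u_a,W)=W^{N_a}\qquad\text{for all }a.$$

*An integral with prescribed signs.* Apply Lemma 3 with $f_a=f(u_a)$ to obtain $\varphi$. Let $\kappa\ge1$ be an integer, to be chosen below, and set

$$S=2\pi4^{-\kappa},\quad J=\kappa+\ell,\quad w=e^{i4^\kappa s},\quad W=w^{4^\ell},\quad\varrho=\rho^{4^J}.$$

With $q_1=\rho e^{i(4^{-J}\varphi-s)}$ and $q_2=\rho e^{2is}$, let

$$G(s)=\theta_3\bigl(q_1^{4^J}\bigr)\,\theta_3\bigl(q_2^{4^{J+r}}\bigr)=\sum_{X,Y}\varrho^{X^2+DY^2/2}\,e^{i\varphi X^2}\,W^{DY^2-X^2},$$

$$I(s,u)=\int_0^s(1-w)^{2^\ell-1}F(u,W)\,G\,ds'.$$

On $[0,S]$ the variable $w$ goes once around the unit circle. The function $FG$ contains only powers of $w$ divisible by $4^\ell$. So only the constant term of $(1-w)^{2^\ell-1}$ contributes to $I(S,u)$, and

$$I(S,u_a)=S\varrho^{-N_a/2}\,\Phi_a(\varrho^{3/2}e^{i\varphi}).$$

By Lemma 3,

$$f(u)\operatorname{Re}I(S,u)>0\qquad\text{for all }u\in U.\tag{10}$$

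*Generating $G$.* Apply Lemma 5 to each factor of $G$. Combine the two curves and adjoin the loose coordinates $\frac18\cos s$ and $\frac18\sin s$. The result is a $(16,3Q_0)$-admissible curve $z$ of dimension $O(J+r)$. By Proposition 4, a biased net of dimension $(m+\kappa)^{O(1)}$ generates it exactly, in time $T_0=O(4^{-\kappa})$.

*Computing the integral.* We write triangular equations for $I$, with primes denoting $d/ds$. The functions $\chi_j=e^{i2^js}$ satisfy

$$\chi_{j+1}'=i2^{j+1}\chi_j^2,\qquad\chi_{j+1}(0)=1.$$

Here $\chi_0$ is affine in $z$, while $w=\chi_{2\kappa}$ and $W=\chi_{2J}$.

Let $v_l$ be the vector of all entries of the program after $l$ steps, evaluated at $(u,W(s))$. Since 1 is an entry, every coordinate of $v_{l+1}$ is a homogeneous quadratic polynomial in $v_l$. Define

$$V_{l,j}=(1-w)^{2^l-1}\frac{d^jv_l}{ds^j},\qquad0\le l\le\ell,\quad0\le j\le\ell-l.$$

The vectors $V_{0,j}$ are affine in $u$ and $W$. By the Leibniz rule,

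$$H_{l,j}:=(1-w)^{2^{l+1}-2}\frac{d^jv_{l+1}}{ds^j}$$

is a homogeneous quadratic function of $V_{l,0},\dots,V_{l,j}$. For $j\le\ell-l-1$ we have

$$V_{l+1,j}'=-i4^\kappa(2^{l+1}-1)\,w\,H_{l,j}+(1-w)H_{l,j+1},\qquad V_{l+1,j}(0)=0.$$

The powers of $1-w$ serve to make these initial values independent of $u$. Finally, $I'$ is $G$ times the last coordinate of $V_{\ell,0}$, and $I(0,u)=0$.

Take real and imaginary parts, and multiply all right-hand sides by $h(z)$ to pass to the time $t$. This gives a triangular system whose degree is bounded by an absolute constant, with $(m+\kappa)^{O(1)}$ monomials. Apply Lemma 6 with $\varepsilon'<\min_{u\in U}|\operatorname{Re}I(S,u)|$.

By (10), we obtain a biased net of dimension $(m+\kappa)^{O(1)}$, and an affine function of $x(T_0)$ that has strict sign $f(u)$ for every $u\in U$. For an absolute constant $c_1$,

$$\|A\|,\|\beta\|\le c_1,\qquad\|B\|\le\varepsilon,\qquad T_0\le c_14^{-\kappa}.$$

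*Normalization.* Choose $\kappa=O(\log(2/\varepsilon))$ so that $c_1^24^{-\kappa}\le\varepsilon/2$. The function $x(T_0t)/T_0$, $0\le t\le1$, satisfies the same equation with $A$ replaced by $T_0A$, which has norm at most $\varepsilon/2$.

Append one neuron with zero incoming weights and initial state $2c_1/\varepsilon$. Its state is constant, and giving it the outgoing column $\varepsilon\beta/(2c_1)$ supplies the biases. The net now has the form (1), with $\|A\|\le\varepsilon$, and the affine readout is linear. Multiplying the readout by a small positive number gives $\|C\|\le\varepsilon$. $\square$

### 2.6. Proof of Corollary 2

Apply Theorem 1 to $U_m$, with $\varepsilon=\min\{1/2,R,RT\}$. Replacing $A$ by $A/T$ and $\xi$ by $T\xi$ moves the observation to time $T$.

Only the constant neuron has a nonzero initial state. Replace it by $\lceil cT/(\varepsilon R)\rceil$ copies with the same outgoing weights, and divide its state equally among them. All entries now lie in $[-R,R]$. After adding idle neurons, we see that $\mathcal C_n(R,T)$ shatters $U_m$ for $m=\lceil n^{1/(2c)}\rceil$ and all large $n$. So we may take $\alpha=1/(2c)$.

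Finiteness follows from the argument of [14]. The value $y(T,\xi,u)$ is real analytic in $(A,B,C,\xi,u)$. Its restriction to a compact box is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, and every family of sets definable in an o-minimal structure has finite VC dimension [12]. $\square$

## 3. Some remarks

### 3.1. Derivatives and time data

For a constant input, the vector $\zeta=Ax+Bu$ satisfies $\dot\zeta=A\sigma(\zeta)$. Since $|\tanh\zeta_j|\le1$ when $|\operatorname{Im}\zeta_j|\le\pi/4$, the outputs in Theorem 1 are holomorphic for $|t|<\pi/(4\varepsilon)$. Thus $y(1)$ is the sum of a geometrically convergent series in the derivatives studied in [17].

The dimension estimate $O(n^6+n^3\log k)$ applies also to the partial sum of order $k$ (see [6]). Fix $\varepsilon$ and let $m$ be large. If one order $k$ gives the correct signs on $U_m$ for all the nets of Theorem 1, it follows that $\log k\ge2^m/m^{O(1)}$. So doubly exponentially many terms are needed.

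### 3.2. Discrete time

Suppose that a classifier with $l$ real parameters is evaluated by $k$ arithmetic operations, exponentiations and comparisons. Its VC dimension is then polynomial in $l$ and $k$ [1, Theorem 8.14]. By Corollary 2, any such procedure that decides whether $y(T,\xi,u)>0$ throughout our parameter box requires $2^{\Omega(n^\alpha)}$ operations, even with exact real arithmetic. In particular, no Euler scheme or discrete-time tanh net, of polynomial size and with polynomially many steps, can reproduce all these classifications.

### 3.3. Margins and open questions

The outputs in our construction are extremely small, so there is no conflict with the scale-dependent bounds in [3, 5, 15]. If $C$ is unrestricted, as in [17], and the observed quantity is $\tanh(Cx(1))$, then rescaling $C$ brings all observations arbitrarily close to the prescribed values $\pm1$. The sample lower bound then holds for regression at fixed accuracy as well.

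We have not tried to optimize $\alpha$, and the value given by the proof is very small. The finiteness argument provides no explicit upper bound. It would be interesting to know whether $\operatorname{vc}(\mathcal C_n(R,T))\le2^{n^{O(1)}}$.
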